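\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\qu}{\mathrm{quad}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{With Four or More Outcomes, Arbitrage-Free Contract Functions
Can Deter Misreports of a Fixed Size at a Bounded Cost per Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyman and Roughgarden showed how to elicit forecasts truthfully from $m$ experts so that no coalition can risklessly profit by colluding. If their rewards are scaled to lie in $[0,1]$, an expert's penalty for misreporting is $O(1/m^2)$. We ask whether incentives must fade in this way as the panel grows, and find that the answer depends on the number of outcomes $n$. For $n \ge 4$ and each $\epsilon \in (0,1]$, we exhibit deterministic, anonymous, strictly proper, arbitrage-free contract functions with rewards in $[0,1]$ under which misreporting a probability by $\epsilon$ or more costs $\Omega(\epsilon^9/n^2)$, regardless of $m$. These contract functions are discontinuous and depend on $\epsilon$. For $n = 2$ and $\epsilon \le 1/3$, no anonymous contract function can do this: the guaranteed penalty is $O(m^{-1/4})$. For fixed $\epsilon$ we also achieve penalties of order $1/m$ with two outcomes and $1/\sqrt{m}$ with three.
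\end{abstract}

\section{Introduction}

Suppose that a principal asks a panel of $m$ experts for probabilistic forecasts of an event with $n$ possible outcomes, such as which of $n$ candidates will win an election. She can make honesty each expert's best strategy by paying according to a strictly proper scoring rule. However, experts who disagree can then agree on a common report that raises their total pay under every outcome. Chun and Shachter \cite{cs11} named this \emph{arbitrage}, and asked whether it can be prevented by a \emph{contract function}, under which an expert's reward may depend on everyone's reports.

Neyman and Roughgarden \cite{nr22} showed that it can. They pay each expert a quadratic score, subtract $(m-1)^2$ times the quadratic score of the others' average report, and add a linear term. The factor $(m-1)^2$ makes the solution expensive. A lie changes the liar's expected reward by $O(1)$, while the reward itself ranges over an interval of length $\Omega(m^2)$. If the principal can pay each expert only between $0$ and $1$, she must scale everything down, and the penalty for lying falls to $O(1/m^2)$.

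Some decay with $m$ looks unavoidable. To stop two experts from colluding, at least one of them must noticeably affect the other's reward. This applies to every pair, so a typical expert's reward must respond to $\Omega(m)$ reports. If these responses accumulate, the rewards cannot stay bounded.

We show that they need not accumulate. Fix a size $\epsilon$ of misreport that the principal cares about, and call the least expected loss from a misreport of at least this size the \emph{$\epsilon$-margin}. The table gives bounds on the best $\epsilon$-margin of an anonymous, strictly proper, arbitrage-free contract function with rewards in $[0,1]$, for fixed $n$ and fixed $\epsilon \le 1/3$.

\begin{center}
\begin{tabular}{lccc}
\hline
Outcomes & Achieved in \cite{nr22} & Achieved here & Upper bound \\
\hline
$n = 2$ & $\Theta(m^{-2})$ & $\Omega(m^{-1})$ & $O(m^{-1/4})$ \\
$n = 3$ & $\Theta(m^{-2})$ & $\Omega(m^{-1/2})$ & $1$ (trivial) \\
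$n \ge 4$ & $\Theta(m^{-2})$ & $\Omega(1)$ & $1$ (trivial) \\
\hline
\end{tabular}
\end{center}

Our main result is the last row (Theorem~\ref{thm:main}). Each report is given an integer label, and each expert is assigned a bet that depends on the sum of the other labels modulo a fixed number. A coalition that preserves this residue can only trade at a fixed vector of positive prices, which yields no arbitrage. A coalition that changes the residue takes on a risk that it cannot hedge. The bet occupies two dimensions of the space of rewards that the leading part of the scoring rule does not use, which is why we need four outcomes. The first row (Theorem~\ref{thm:two}) shows that some condition on the number of outcomes is necessary, at least for anonymous contract functions.

These results concern the dependence on $m$. We have not optimized the dependence on $\epsilon$, and for small $\epsilon$ the margin in Theorem~\ref{thm:main} overtakes that of \cite{nr22} only for very large panels. Misreports smaller than $\epsilon$ are always strictly penalized, but by an amount that may vanish as $m$ grows.

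\section{Related Work}

The closest work is that of Neyman and Roughgarden \cite{nr22}. We use their contract function as an ingredient, with a tiny weight, to turn properness into strict properness. We also borrow their strategy of making a coalition's total reward depend on a few sums.

Before them, Freeman et al.\ \cite{fppw20} gave a strictly proper arbitrage-free mechanism for binary events in which reports are bounded away from $0$ and $1$. Its payments grow rapidly as this restriction is relaxed. They also gave arbitrage-free mechanisms with a guarantee between weak and strict properness. We allow every report and require strict properness.

Edwards \cite{edwards24} scores each expert against a randomly chosen partner. This keeps rewards bounded, but the protection against collusion relies on a draw that the experts cannot foresee. Our contract functions are deterministic. Chen et al.\ \cite{cdpv14} remove riskless profits from wagering mechanisms, where the concern is a single bettor rather than a coalition. Jurca and Faltings \cite{jf09} study the cost of resisting collusion in peer prediction, where no outcome is observed. We know of no earlier bound on the cost of arbitrage-freeness in the model of \cite{cs11} beyond those for particular mechanisms.

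Our construction uses two standard tools: the spherical scoring rule (see \cite{gr07}), and the idea of building a proper scoring rule out of bets on which the expert picks a side, as in Schervish \cite{schervish89}.

\section{Preliminaries}

There are $m \ge 2$ experts and $n \ge 2$ outcomes. We write $\Delta_n$ for the probability simplex, $\vect{e}_j$ for the $j$-th unit vector, and $\vect{1}$ for the all-ones vector. A reward that depends on the outcome is a vector in $\RR^n$, so its expected value under a belief $\vect{b}$ is a dot product.

\paragraph{Contract functions}
A \emph{contract function} $\Pi$ assigns to each profile of reports $\vect{P} = (\vect{p}_1, \dots, \vect{p}_m) \in (\Delta_n)^m$ a reward vector $\Pi_i(\vect{P}) \in \RR^n$ for each expert $i$. It is \emph{anonymous} if $\Pi_i(\vect{P})$ is a function, the same for all $i$, of $\vect{p}_i$ and the multiset of the other reports. An expert who believes $\vect{b}$ and reports $\vect{p}$ suffers the \emph{loss}
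\[
\vect{b} \cdot \big( \Pi_i(\vect{b}, \vect{p}_{-i}) - \Pi_i(\vect{p}, \vect{p}_{-i}) \big).
\]
We call $\Pi$ \emph{proper} if the loss is never negative, and \emph{strictly proper} if it is positive whenever $\vect{p} \neq \vect{b}$.

For a coalition $C \subseteq [m]$, let $\Pi_C = \sum_{i \in C} \Pi_i$. An \emph{arbitrage} for $C$ is a pair of profiles $\vect{P}, \vect{Q}$ that agree outside $C$ such that $\Pi_C(\vect{Q}) - \Pi_C(\vect{P})$ is nonzero and has no negative coordinate. If no coalition has one, $\Pi$ is \emph{arbitrage-free}. Let $s_\qu(\vect{p}) = 2\vect{p} - \norm{\vect{p}}_2^2 \vect{1}$ be the quadratic scoring rule, and let $\overline{\vect{p}}_{-i}$ be the average report of the experts other than $i$.

\begin{theorem}[{\cite[Theorem 4.1]{nr22}}] \label{thm:nr}
If $\alpha < 0$ or $\alpha \ge 2(m-1)^2 n$, then the contract function
$\Pi_i(\vect{P}) = s_\qu(\vect{p}_i) - (m-1)^2 s_\qu(\overline{\vect{p}}_{-i}) + \alpha \overline{\vect{p}}_{-i}$
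is strictly proper and arbitrage-free.
\end{theorem}

\paragraph{Margins}
Strict properness survives any positive rescaling, so it says nothing about how strong the incentives are. We measure their strength as follows.

\begin{defin}
A contract function has \emph{$\epsilon$-margin} $\gamma$ if the loss is at least $\gamma$ for all $i$, all $\vect{p}_{-i}$, and all $\vect{b}, \vect{p}$ with $\norm{\vect{b} - \vect{p}}_\infty \ge \epsilon$.
\end{defin}

If rewards lie in an interval of length $R$, an affine change moves them into $[0,1]$ and divides the margin by $R$. In Theorem~\ref{thm:nr} we have $R \ge (m-1)^2/2$ for every $\alpha$. To see this, let expert $i$ report $\frac12(\vect{e}_1 + \vect{e}_2)$, and consider her average reward over outcomes $1$ and $2$. It is $(m-1)^2/2$ higher when everyone else reports $\vect{e}_1$ than when everyone else agrees with her. Since the loss is $\norm{\vect{b} - \vect{p}}_2^2$, the rescaled $\epsilon$-margin is at most $4\epsilon^2/(m-1)^2$.

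This leads to our question: \textbf{Can a strictly proper arbitrage-free contract function with rewards in $[0,1]$ have an $\epsilon$-margin that does not depend on $m$?}

The next lemma lets us work with finitely many rewards and add strictness at the end.

\begin{lemma} \label{lem:strict}
Let $\Pi^0$ be an anonymous proper contract function that takes finitely many values, has $\epsilon$-margin $\gamma$, and gives no arbitrage to any coalition of two or more experts. Then there is an anonymous, strictly proper, arbitrage-free $\Pi$ with $\epsilon$-margin $\gamma$ whose rewards are within $1$ of those of $\Pi^0$.
\end{lemma}

\begin{proof}
Let $\Pi^1$ be the contract function of Theorem~\ref{thm:nr} with $\alpha = -1$, which is bounded and anonymous. Let $\Pi = \Pi^0 + \tau \Pi^1$ for a small $\tau > 0$. Then $\Pi$ is strictly proper and has $\epsilon$-margin $\gamma$. Strict properness rules out arbitrage by a single expert.

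By finiteness there is a $g > 0$ such that, under any deviation by a coalition $C$ with $\abs{C} \ge 2$, the change in $\Pi^0_C$ either is zero or has a coordinate that is at most $-g$. In the first case the deviation is not an arbitrage for $\Pi$, because it is not one for $\Pi^1$. In the second case that coordinate stays negative if $\tau$ is small enough.
\end{proof}

\section{A Class of Arbitrage-Free Contract Functions with Bounded Cost} \label{sec:main}

\begin{theorem} \label{thm:main}
Let $n \ge 4$, $0 < \epsilon \le 1$, and $K = \lceil 8/\epsilon \rceil$. For every $m \ge 2$ there is an anonymous, strictly proper, arbitrage-free contract function with rewards in $[0,1]$ and $\epsilon$-margin $1/(750\, n^2 K^9)$.
\end{theorem}

The contract function has three parts. The first is a spherical scoring rule, rounded to $K+1$ levels, for whether outcome $n$ occurs. The second is a bet on outcomes $1, 2, 3$ that rotates with the sum of the other experts' levels. The third is a collection of small bets that elicit the rest of the forecast. Throughout, we set
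\[
\omega = \frac{\pi}{2K}, \qquad \zeta = e^{\ii\omega}, \qquad \eta = \frac{1}{7K^4}, \qquad \rho = \frac{n}{\eta}, \qquad \kappa = \frac{1}{200\, n K^3}.
\]
Note that $K \ge 8$, that $\zeta$ has order $4K$, and that none of these numbers depends on $m$.

\paragraph{Levels}
Let $\vect{a} = \vect{1} - \vect{e}_n$ and $y(\vect{p}) = \vect{a} \cdot \vect{p} = 1 - p_n$. For $t = 0, \dots, K$, let
\[
\vect{s}_t = \sin(t\omega)\, \vect{a} + \cos(t\omega)\, \vect{e}_n .
\]
For $t = 1, \dots, K$, let $y_t$ be the value of $\sin\psi/(\sin\psi + \cos\psi)$ at $\psi = (t - \frac12)\omega$. This is the value of $y$ at which an expert is indifferent between $\vect{s}_{t-1}$ and $\vect{s}_t$. The \emph{level} $t(\vect{p})$ of a report is the number of $t \in [K]$ with $y_t \le y(\vect{p})$.

The derivative of $\sin\psi/(\sin\psi + \cos\psi)$ lies in $[\frac12, 1]$ for $\psi \in [0, \frac{\pi}{2}]$. Hence $y_1 \ge 1/(3K)$, and each level is an interval of values of $y$ of length less than $2/K$. The derivative of $\sin\psi - \cos\psi$ is at least $1$ on the same range, so
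\begin{equation} \label{eq:jump}
\vect{b} \cdot (\vect{s}_t - \vect{s}_{t-1}) = J_t \big( y(\vect{b}) - y_t \big) \quad \text{for all } \vect{b} \in \Delta_n, \qquad \text{where } J_t \ge \omega > 1/K.
\end{equation}

\paragraph{The rotating bet}
For $z \in \mathbb{C}$, let $\beta(z) \in \RR^n$ have $j$-th coordinate $\re(z e^{-2\pi \ii j/3})$ for $j \le 3$ and $0$ for $j > 3$. The map $\beta$ is linear over $\RR$, and
\begin{equation} \label{eq:beta}
\beta(z) \cdot \beta(z') = \tfrac32 \re(z \overline{z'}), \qquad \min_{j \le 3} \beta(z)_j \le -\tfrac12 \abs{z}.
\end{equation}
Because $n \ge 4$, the vector $\beta(z)$ is orthogonal to both $\vect{a}$ and $\vect{e}_n$, and hence to every $\vect{s}_t$.

Let $w = (1 - \eta) + \ii\eta$. For an integer $X$, define the \emph{price vector}
\[
\vect{v}_X = \frac{\eta}{n-1}\, \vect{a} + (1 - \eta)\, \vect{e}_n - \frac{2}{3\rho}\, \beta(\zeta^X \overline{w}).
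\]
It depends only on $X$ modulo $4K$. Since $\abs{w} \le 1$ and $2/(3\rho) < \eta/(n-1)$, it is a probability vector with positive coordinates, and $y(\vect{v}_X) = \eta$. We have $\vect{v}_X \cdot \vect{s}_t = \re(\zeta^t \overline{w})$, so \eqref{eq:beta} gives
\begin{equation} \label{eq:price1}
\vect{v}_{Y+t} \cdot \big( \vect{s}_t + \rho \beta(\zeta^Y) \big) = 0 \qquad \text{for all } Y \text{ and } t.
\end{equation}

\paragraph{The small bets}
Let $\mathcal{L}$ consist of the vectors $\ell = \vect{e}_j - \frac{h}{K} \vect{a}$ with $j < n$ and $h \in \{0, \dots, K\}$. Then $\abs{\mathcal{L}} \le 2nK$, and each $\ell \in \mathcal{L}$ satisfies $\norm{\ell}_\infty \le 1$ and $\abs{\ell \cdot \vect{v}_X} \le \eta$.

We adjust each $\ell$ so that it has price zero at every level, without changing its expected value abruptly from one level to the next. For an integer $Y$, define
\[
d_{Y,u}(\ell) = \frac{\ell \cdot (\vect{v}_{Y+u-1} - \vect{v}_{Y+u})}{y_u - \eta},
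\qquad
\ell_{Y,t} = \ell - (\ell \cdot \vect{v}_Y) \vect{1} - \sum_{u=1}^{t} d_{Y,u}(\ell) \, (\vect{a} - y_u \vect{1}).
\]
Since $\vect{v}_{Y+t} \cdot (\vect{a} - y_u \vect{1}) = \eta - y_u$, the sum telescopes when we take its price, and
\begin{equation} \label{eq:price2}
\vect{v}_{Y+t} \cdot \ell_{Y,t} = 0.
\end{equation}
Since $y_u - \eta \ge 1/(6K)$, we also have
\begin{equation} \label{eq:small}
\abs{d_{Y,u}(\ell)} \le 12 K \eta, \qquad \norm{\ell_{Y,t} - \ell}_\infty \le 13 K^2 \eta < 2/K^2.
\end{equation}

\paragraph{The contract function}
Given a profile $\vect{P}$ and an expert $i$, let $t = t(\vect{p}_i)$ and $Y = \sum_{k \neq i} t(\vect{p}_k)$. Let $\sigma_\ell = 1$ if $\vect{p}_i \cdot \ell_{Y,t} \ge 0$, and $\sigma_\ell = -1$ otherwise. Define
\begin{equation} \label{eq:contract}
\Pi^0_i(\vect{P}) = \vect{s}_t + \rho \beta(\zeta^Y) + \kappa \sum_{\ell \in \mathcal{L}} \sigma_\ell \, \ell_{Y,t}.
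\end{equation}
By \eqref{eq:small}, each coordinate of the last term has absolute value at most $4nK\kappa = 1/(50K^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The contract function $\Pi^0$ is anonymous and takes finitely many values. We first check individual incentives.

\begin{claim} \label{claim:margin}
$\Pi^0$ is proper and has $\epsilon$-margin $1/(50\, n K^5)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:margin}]
Fix the other reports. This fixes $Y$ and the middle term of \eqref{eq:contract}. Suppose that the expert believes $\vect{b}$, of level $t'$, and reports $\vect{p}$, of level $t$ and with signs $\sigma_\ell$. Keeping these signs, put
\[
V_u = \vect{b} \cdot \Big( \vect{s}_u + \kappa \sum_\ell \sigma_\ell \, \ell_{Y,u} \Big).
\]
The loss equals
\begin{equation} \label{eq:loss}
(V_{t'} - V_t) + \kappa \sum_\ell \Big( \abs{\vect{b} \cdot \ell_{Y,t'}} - \sigma_\ell \, \vect{b} \cdot \ell_{Y,t'} \Big).
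\end{equation}
Every term of the sum over $\ell$ is nonnegative. By \eqref{eq:jump} and \eqref{eq:small},
\[
V_u - V_{u-1} = J'_u \big( y(\vect{b}) - y_u \big), \qquad \text{where } J'_u = J_u - \kappa \sum_\ell \sigma_\ell \, d_{Y,u}(\ell) \ge \frac{1}{2K}.
\]
Now $y(\vect{b}) \ge y_u$ exactly when $u \le t'$. Thus $V_{t'} - V_t$ is the sum of $J'_u \abs{y(\vect{b}) - y_u}$ over all $u$ with $\min(t,t') < u \le \max(t,t')$. In particular, $\Pi^0$ is proper. Suppose from now on that $\norm{\vect{b} - \vect{p}}_\infty \ge \epsilon$.

\medskip
\textbf{Case 1:} $\abs{y(\vect{b}) - y(\vect{p})} \ge 4/K$. Then $t \ne t'$. The endpoint $y_u$ of level $t$ on the side of $y(\vect{b})$ is at distance at least $2/K$ from $y(\vect{b})$, so the loss is at least $1/K^2$.

\medskip
\textbf{Case 2:} $\abs{y(\vect{b}) - y(\vect{p})} < 4/K \le \epsilon/2$. Then $\abs{b_j - p_j} \ge \epsilon$ for some $j < n$. One of $y(\vect{b})$ and $y(\vect{p})$ is therefore at least $\epsilon$, and both are at least $\epsilon/2$. Let $r = b_j / y(\vect{b})$ and $r' = p_j / y(\vect{p})$, which lie in $[0,1]$. From
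\[
b_j - p_j = (r - r')\, y(\vect{b}) + r' \big( y(\vect{b}) - y(\vect{p}) \big)
\]
we get $\abs{r - r'} \ge \epsilon/2$. Choose $h/K$ within $1/(2K)$ of $(r + r')/2$. It lies between $r$ and $r'$, at distance at least $\epsilon/8$ from each.

For $\ell = \vect{e}_j - \frac{h}{K}\vect{a}$, the numbers $\vect{b} \cdot \ell$ and $\vect{p} \cdot \ell$ thus have opposite signs and absolute values at least $\epsilon^2/16 \ge 4/K^2$. By \eqref{eq:small}, the numbers $\vect{b} \cdot \ell_{Y,t'}$ and $\vect{p} \cdot \ell_{Y,t}$ have opposite signs and absolute values at least $2/K^2$. This $\ell$ contributes at least $4\kappa/K^2 = 1/(50\, n K^5)$ to \eqref{eq:loss}.
\end{proof}

We turn to collusion. Let a nonempty coalition $C$ deviate from $\vect{P}$ to $\vect{Q}$, and let $X$ and $X'$ be the sums of all $m$ levels in the two profiles.

Suppose first that $X \equiv X' \pmod{4K}$. By \eqref{eq:price1} and \eqref{eq:price2}, every expert's reward vector in either profile is orthogonal to $\vect{v}_X$. Hence so is the change in $\Pi^0_C$. As $\vect{v}_X$ has positive coordinates, this change is zero or has a negative coordinate, and the deviation is not an arbitrage.

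The next claim handles the remaining deviations. Its proof rests on one observation: the coalition's average score and its average rotating bet are described by complex numbers of the same modulus. The coalition can barely move the second without risk, so it can barely change the modulus of the first.

\begin{claim} \label{claim:risk}
If $X \not\equiv X' \pmod{4K}$, then under some outcome the average over $C$ of the first two terms of \eqref{eq:contract} falls by at least $\mu := 1/(20K^2)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:risk}]
For the profile $\vect{P}$, let
\[
Z = \frac{1}{\abs{C}} \sum_{i \in C} \zeta^{t(\vect{p}_i)},
\qquad
W = \frac{1}{\abs{C}} \sum_{i \in C} \zeta^{X - t(\vect{p}_i)} = \zeta^X \overline{Z}.
\]
Define $Z'$ and $W'$ from $\vect{Q}$ in the same way. The real and imaginary parts of $Z$ lie in $[0,1]$ and sum to at least $1$, so $1/\sqrt2 \le \abs{Z} \le 1$. The same holds for $Z'$. The average in the claim is $\re Z$ under outcome $n$, and $\im Z + \rho \beta(W)_j$ under outcome $j \le 3$.

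Suppose that all four of these quantities change by more than $-\mu$. Using \eqref{eq:beta} to choose $j$, we obtain
\begin{equation} \label{eq:norisk}
\re(Z' - Z) > -\mu, \qquad \im(Z' - Z) > \frac{\rho}{2} \abs{W' - W} - \mu.
\end{equation}
Since $\im(Z' - Z) \le 1$ and $\rho \ge 100K^2$, it follows that $\abs{W' - W} \le 4/\rho \le 0.04/K^2$.

Next we use the fact that the residue has changed. Since $\abs{W'} = \abs{Z'}$,
\[
\frac1K \le \abs{\zeta - 1} \le \abs{\zeta^{X'} - \zeta^X}
= \abs{\frac{W'}{\overline{Z'}} - \frac{W}{\overline{Z}}}
\le \frac{\abs{W' - W} + \abs{Z' - Z}}{\abs{Z}}.
\]
As $\abs{Z} \ge 1/\sqrt2$ and $K \ge 8$, this gives $\abs{Z' - Z} \ge 0.7/K$. On the other hand, \eqref{eq:norisk} gives
\begin{align*}
\abs{Z'}^2 - \abs{Z}^2
&= \abs{Z' - Z}^2 + 2 \re Z \, \re(Z' - Z) + 2 \im Z \, \im(Z' - Z) \\
&\ge \abs{Z' - Z}^2 - 4\mu \ \ge\ 0.29/K^2.
\end{align*}
But $\abs{Z'}^2 - \abs{Z}^2 = \abs{W'}^2 - \abs{W}^2 \le 2\abs{W' - W} \le 0.08/K^2$, a contradiction.
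\end{proof}

The last term of \eqref{eq:contract} changes the coalition's average reward by at most $1/(25K^2)$, which is less than $\mu$. So in this case too the coalition loses under some outcome, and $\Pi^0$ is arbitrage-free.

Finally, the rewards of $\Pi^0$ have absolute value at most $\rho + 2$. Lemma~\ref{lem:strict} gives a strictly proper arbitrage-free contract function with the same margin whose rewards lie in an interval of length $2\rho + 6 \le 15\, n K^4$. Rescaling to $[0,1]$ completes the proof.
\end{proof}

We note that \eqref{eq:contract} does not mention $m$. The size of the panel enters only through the tie-breaking term of Lemma~\ref{lem:strict}.

\section{Events with Two or Three Outcomes} \label{sec:few}

With two outcomes there is no room for a rotating bet. We now show that no other anonymous contract function can keep its margin either. The proof makes no continuity assumption.

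\begin{theorem} \label{thm:two}
Let $n = 2$ and $0 < \epsilon \le 1/3$. Let $\Pi$ be an anonymous arbitrage-free contract function with rewards in $[0,1]$ and $\epsilon$-margin $\gamma > 0$. Let $\lambda \in [\gamma, 1]$ be such that, for each profile and outcome, any two experts' rewards differ by at most $\lambda$. Then $\gamma^4 m = O(\lambda^3)$, with an absolute constant. In particular, $\gamma = O(m^{-1/4})$ always, and $\gamma = O(L^3/m)$ if $\lambda \le L\gamma$.
\end{theorem}

The idea is as follows. As experts switch one at a time from the lowest report to the highest, the bet held by those at the highest report tends to drift in one direction. Bounded rewards force it to fall back often. When it does, some mixed coalition's average reward lies strictly above or below one of the rewards on an individual expert's menu. If this situation recurs in the right places, a coalition can exploit the gap.

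\begin{proof}
For a reward vector $\vect{x} \in \RR^2$, let $D(\vect{x}) = x_1 - x_2$ and $T(\vect{x}) = x_2$. An expert who assigns probability $r$ to outcome $1$ values $\vect{x}$ at $T(\vect{x}) + r D(\vect{x})$. If a coalition can move its average reward from $\vect{x}$ to $\vect{x}'$, then
\begin{equation} \label{eq:lip}
\abs{T(\vect{x}') - T(\vect{x})} \le \abs{D(\vect{x}') - D(\vect{x})},
\end{equation}
since otherwise this move or its reverse is an arbitrage.

We use only the four reports $r_a = (a-1)/3$ for $a \in [4]$. A \emph{context} is a vector $\nu$ of four nonnegative integers with sum $m - 1$, which counts the other experts' reports. Let $A_a(\nu)$ be the reward for reporting $r_a$ in context $\nu$. Adding the margin inequalities for $r_a$ and $r_{a+1}$ gives
\begin{equation} \label{eq:mono}
D(A_{a+1}(\nu)) - D(A_a(\nu)) \ge 6\gamma.
\end{equation}
If $\nu_4 \ge 1$, let $B(\nu) = A_4(\nu + \vect{e}_1 - \vect{e}_4)$. In a profile with counts $\nu + \vect{e}_1$, the experts who report $r_1$ receive $A_1(\nu)$ and those who report $r_4$ receive $B(\nu)$. Thus $\norm{B(\nu) - A_1(\nu)}_\infty \le \lambda$. Call such a $\nu$ \emph{bad} if $D(B(\nu)) \ge D(A_3(\nu))$.

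If $\gamma m < 8$ the theorem is immediate from $\gamma \le \lambda$, so assume that $\gamma m \ge 8$.

\begin{claim} \label{claim:many}
At least $\gamma m^3/(16\lambda)$ contexts are bad.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:many}]
Sum $D(A_4(\nu)) - D(B(\nu))$ over the $\binom{m+1}{3} \ge m^3/8$ contexts with $\nu_4 \ge 1$. For each fixed $(\nu_2, \nu_3)$ the sum telescopes to at most $2$, so the total is at most $2m^2 \le \gamma m^3/4$. By \eqref{eq:mono}, a term is at least $6\gamma$ if $\nu$ is not bad. Every term is at least $D(A_1(\nu)) - D(B(\nu)) \ge -2\lambda$. If $b$ contexts are bad, then $6\gamma m^3/8 - (6\gamma + 2\lambda) b \le \gamma m^3/4$, and the claim follows from $\gamma \le \lambda$.
\end{proof}

\begin{claim} \label{claim:gap}
For each bad $\nu$ there are $a \in \{2,3\}$ and $\theta \in [0,1]$ such that the mixture $M(\nu) = (1 - \theta) A_1(\nu) + \theta B(\nu)$ satisfies
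\[
D(M(\nu)) = D(A_a(\nu)), \qquad \abs{T(M(\nu)) - T(A_a(\nu))} \ge \gamma/2.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:gap}]
For $a = 1, 2, 3$, the segment from $A_1(\nu)$ to $B(\nu)$ contains a point $M_a$ with $D(M_a) = D(A_a(\nu))$. Let $g_a = T(A_a(\nu)) - T(M_a)$, so that $g_1 = 0$. The point $M_2$ lies between $M_1$ and $M_3$. An expert with belief $r_2$ therefore weakly prefers $M_c$ to $M_2$ for some $c \in \{1,3\}$. She also prefers $A_2(\nu)$ to $A_c(\nu)$ by at least $\gamma$. Hence $g_2 - g_c \ge \gamma$, so $\abs{g_2} \ge \gamma/2$ or $\abs{g_3} \ge \gamma/2$.
\end{proof}

Let $N = \lceil 100\lambda/\gamma \rceil$, and divide $[-1,1]$ into at most $51/\gamma$ intervals of length at most $\gamma/25$. Color each bad $\nu$ with a triple $(a, k, I)$. Here $a$ and $\theta$ come from Claim~\ref{claim:gap}, the integer $k \in \{0, \dots, N\}$ satisfies $\abs{\theta - k/N} \le 1/N$, and $I$ is the interval containing $D(A_a(\nu))$. Associate with this color the step
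\[
\xi = N \vect{e}_a - (N - k) \vect{e}_1 - k \vect{e}_4 .
\]

Suppose that $\nu$ and $\nu' = \nu + j\xi$ both have this color, where $j \ge 1$ is an integer. In a profile with counts $\nu + \vect{e}_1$, form a coalition of $j(N-k) + 1$ experts who report $r_1$ and $jk$ experts who report $r_4$. These experts exist because $\nu'$ is nonnegative. The fraction of the coalition that reports $r_4$ is within $2/N$ of $\theta$. Its average reward therefore differs from $M(\nu)$ by at most $\gamma/50$ in $T$ and at most $\gamma/25$ in $D$.

If the whole coalition switches to $r_a$, each member receives $A_a(\nu')$. Since $D(M(\nu))$ and $D(A_a(\nu'))$ both lie in $I$, \eqref{eq:lip} gives
\begin{equation} \label{eq:link}
\abs{T(M(\nu)) - T(A_a(\nu'))} \le \frac{2\gamma}{25} + \frac{\gamma}{50} = \frac{\gamma}{10}.
\end{equation}

Now suppose that three contexts $\nu, \nu', \nu''$ of this color occur in that order in a progression with step $\xi$. Applying \eqref{eq:link} to the pairs $(\nu, \nu')$, $(\nu, \nu'')$ and $(\nu', \nu'')$ yields $\abs{T(M(\nu')) - T(A_a(\nu'))} \le 3\gamma/10$, which contradicts Claim~\ref{claim:gap}. So each such progression contains at most two contexts of this color.

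The first context in a maximal progression has $\nu_a < N$, so there are at most $Nm^2$ maximal progressions. There are at most $102(N+1)/\gamma$ colors. Hence the number of bad contexts is $O(N^2 m^2/\gamma) = O(\lambda^2 m^2/\gamma^3)$. Comparing this with Claim~\ref{claim:many} gives $\gamma^4 m = O(\lambda^3)$.
\end{proof}

Even with few outcomes, one can do much better than $1/m^2$. We replace the circle of rotating bets by a line if $n = 2$, and by a spiral if $n = 3$. The proof is in the appendix.

\begin{theorem} \label{thm:few}
Let $n \in \{2,3\}$ and $0 < \epsilon \le 1$. There is a constant $c_\epsilon > 0$ such that, for every $m \ge 2$, some anonymous, strictly proper, arbitrage-free contract function with rewards in $[0,1]$ has $\epsilon$-margin $\gamma = c_\epsilon\, m^{-1/(n-1)}$. For $n = 2$, any two experts' rewards differ by at most $L_\epsilon \gamma$, where $L_\epsilon$ depends only on $\epsilon$.
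\end{theorem}

For two outcomes and $\epsilon \le 1/3$, the order $1/m$ is therefore optimal among anonymous contract functions that pay all experts within a constant multiple of the margin of one another.

\section{Future Directions in the Cost of Arbitrage-Freeness}

For anonymous contract functions, our results decide whether the margin must vanish for every number of outcomes except one.

\begin{question}
With three outcomes and rewards in $[0,1]$, can an arbitrage-free contract function have an $\epsilon$-margin that does not depend on $m$, for every fixed $\epsilon$?
\end{question}

For two outcomes, we do not know where the best margin lies between $m^{-1}$ and $m^{-1/4}$, or whether Theorem~\ref{thm:two} holds without anonymity. Finally, the contract function in Theorem~\ref{thm:main} is tailored to one value of $\epsilon$. It would be more satisfying to treat all values at once.

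\begin{question}
For some $n$, is there a positive function $\gamma(\epsilon)$ such that, for every $m$, a single arbitrage-free contract function with rewards in $[0,1]$ has $\epsilon$-margin $\gamma(\epsilon)$ for all $\epsilon \in (0,1]$?
\end{question}

\appendix
\section{Details Omitted from Section~\ref{sec:few}}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $K = \lceil 8/\epsilon \rceil$. For $\vect{p} \in \Delta_n$, let $[\vect{p}]$ be a nearest point of $\Delta_n$, in Euclidean distance, whose coordinates are multiples of $1/K$. Then $\norm{\vect{p} - [\vect{p}]}_2 \le \sqrt3/K \le \epsilon/4$.

Under the scoring rule $s_\qu([\vect{p}])$, an expert who believes $\vect{b}$ and reports $\vect{p}$ loses
\[
\norm{\vect{b} - [\vect{p}]}_2^2 - \norm{\vect{b} - [\vect{b}]}_2^2 .
\]
This is nonnegative, and it is at least $\epsilon^2/2$ if $\norm{\vect{b} - \vect{p}}_\infty \ge \epsilon$. Give $\vect{p}$ the integer label $t(\vect{p}) = K^2 \norm{[\vect{p}]}_2^2 \in [0, K^2]$, and note that
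\begin{equation} \label{eq:label}
\vect{1} \cdot s_\qu([\vect{p}]) = 2 - n\, t(\vect{p})/K^2.
\end{equation}

Let $H$ be the subspace of $\RR^n$ orthogonal to $\vect{1}$. We need a curve $f : [0, \infty) \to H$ with three properties:
\begin{enumerate}
\item[(i)] $\norm{f(u) - f(u')}_2 \ge 1/10$ whenever $\abs{u - u'} \ge 1/2$;
\item[(ii)] $\norm{f''(u)}_2 \le 1/(100K^4)$ for all $u$;
\item[(iii)] $\norm{f(u)}_2 = O_\epsilon(1 + u^{1/(n-1)})$.
\end{enumerate}
For $n = 2$, take a line of unit speed. For $n = 3$, identify $H$ isometrically with $\mathbb{C}$ and take $f(u) = r e^{\ii r}$, where $r = \sqrt{u + (100K^4)^2}$. Property (iii) is clear. Property (ii) holds because
\[
f''(u) = \frac{e^{\ii r}}{4r} \left( -1 + \frac{\ii}{r} - \frac{1}{r^2} \right)
\]
has modulus at most $1/r$. Property (i) is clear if the two radii satisfy $\abs{r - r'} \ge 1$. Otherwise,
\[
\abs{f(u) - f(u')} \ge 2\sqrt{r r'} \sin\frac{\abs{r - r'}}{2}
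\ge \frac{2}{\pi} \cdot \frac{\sqrt{r r'}}{r + r'} \abs{u - u'} \ge \frac{1}{3\pi} > \frac{1}{10}.
\]

Now let $Y_i = \sum_{k \neq i} t(\vect{p}_k)$ and define
\[
\Pi^0_i(\vect{P}) = s_\qu([\vect{p}_i]) + 100 f(Y_i).
\]
This contract function is anonymous and proper, takes finitely many values, and has $\epsilon$-margin $\epsilon^2/2$. Consider a deviation by a coalition $C$ with $\abs{C} \ge 2$, and let $d$ be the change in the sum of its labels.

\medskip
\textbf{Case 1:} $d = 0$. By \eqref{eq:label}, and because $f$ takes values in $H$, the change in $\Pi^0_C$ has coordinates that sum to zero. It is therefore not an arbitrage.

\medskip
\textbf{Case 2:} $d \ne 0$. The average $\overline{Y}$ of $Y_i$ over $C$ changes by $(1 - 1/\abs{C})\, d$, which has absolute value at least $1/2$. In each profile, $\abs{Y_i - \overline{Y}} \le K^2$ for all $i \in C$. By (ii) and Taylor's theorem, the average of $f(Y_i)$ over $C$ is within $1/200$ of $f(\overline{Y})$. By (i), this average changes by a vector in $H$ of length at least $0.09$.

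For $n \le 3$, any $\vect{x} \in H$ has a coordinate that is at most $-\norm{\vect{x}}_2/3$. So under some outcome the average of $100 f(Y_i)$ falls by at least $3$. The average quadratic score rises by at most $2$, and the coalition loses under that outcome.

\medskip
Apply Lemma~\ref{lem:strict}. Since $0 \le Y_i \le K^2 m$, property (iii) shows that the rewards lie in an interval of length $O_\epsilon(m^{1/(n-1)})$. For $n = 2$, any two experts' rewards differ by at most $100K^2 + 4$. Rescaling to $[0,1]$ completes the proof.
\end{proof}

\end{document}
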